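\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Offset}{\mathsf{Offset}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Shrink}{\mathsf{Shrink}}
\newcommand{\Thin}{\mathsf{Thin}}
\newcommand{\Tree}{\mathsf{Tree}}

\title{\Large\textbf{A Polynomial-Time Algorithm For Finite-Horizon Planning\\ And Optimal Stopping In Arbitrary State Spaces}}
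\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon Markov decision processes on an arbitrary state space. Transitions can be sampled from a simulator, and nothing is assumed about smoothness, densities or features. We prove three results. First, if the agent is confined to $C$ action sequences of length $H$, an $\varepsilon$-optimal closed-loop policy can be executed with $H(C/\varepsilon)^{O(1)}$ operations per episode. The same holds when a given guide policy assigns probability at least $1/C$ to the optimal action sequences. Second, optimal stopping over $H$ dates can be solved to accuracy $\varepsilon$ with $H^2\varepsilon^{-O(1)}$ operations, in any dimension. Earlier bounds in this generality grow exponentially with $H$ or with $1/\varepsilon$. Third, $\Omega(C/\varepsilon^2)$ simulator calls are necessary for every family of $C\geq2$ sequences. The exponents in our upper bounds are absolute constants, but they are very large.
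\end{abstract}

\section{Introduction}
A basic goal of reinforcement learning is to control systems with continuous states at a tractable cost. Following Ortner and Ryabko \cite{ortner}, Gampa, Kondamudi and Lakshmanan \cite{gampa} assume H\"older continuous rewards and transitions, cut the state space into cells, and run optimistic value iteration on the cells. Adaptive partitions have since given sharper regret bounds \cite{sinclair}. In $d$ dimensions these methods need a number of cells exponential in $d$. Polynomial bounds are known under linear structure \cite{jin,fan}, or when the transition densities are known and regular \cite{rust}. We ask what can be done with no grid, no features and no densities, given only a simulator.

Sparse sampling \cite{kearns} and the random tree method \cite{broadie} remove the dependence on the state space. With $A$ actions and horizon $H$ they cost $(AH/\varepsilon)^{O(H)}$. Adaptive planners \cite{trailblazer,smoothcruiser} and multilevel estimators \cite{zhou,syed,beck} improve the dependence on $\varepsilon$ in various settings, but their worst-case bounds remain at least exponential in the horizon, or in the effective horizon of a discounted problem. An exponential cost is unavoidable in general, because a reward can be hidden behind one of $A^H$ action sequences \cite{kearns}.

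That obstruction does not apply to problems with few action sequences. The main example is optimal stopping, which includes the pricing of Bermudan options and has only $H+1$ sequences. Its difficulty comes from the $H$ nested conditional expectations in the Bellman equation. The usual regression method \cite{longstaff} is accurate only if its basis functions are well chosen. The closest earlier result is due to Goldberg and Chen \cite{goldberg}. They solve general stopping problems from a simulator at cost $f(\varepsilon)H^{O(1/\varepsilon)}$, where $f$ is exponential in a power of $1/\varepsilon$. To our knowledge, no algorithm in this generality was known to be polynomial in $H$ and $1/\varepsilon$ together.

We show that, up to a polynomial, the number of action sequences is the only obstruction. With $C$ sequences, closed-loop planning costs $H(C/\varepsilon)^{O(1)}$ operations (Theorems \ref{thm:value} and \ref{thm:policy}), and optimal stopping costs $H^2\varepsilon^{-O(1)}$ (Theorem \ref{thm:stop}). Sequences may also be weighted by a guide policy. Guarantees of this kind were known for open-loop policies \cite{bubeck} and for deterministic transitions \cite{orseau}, where there are no nested expectations. A standard bandit argument shows that polynomial dependence on $C$ and $1/\varepsilon$ is necessary (Theorem \ref{thm:lower}).

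The algorithm borrows several ideas. Subtracting a martingale from a stopping payoff comes from the dual method \cite{rogers,haugh}, and Goldberg and Chen do so repeatedly. Using coarse value estimates to make finer ones cheap is the principle of multilevel and variance-reduced methods \cite{giles,sidford,beck}. We split the action tree along heavy paths, as in \cite{sleator}. The new ingredients are two reductions for stopping problems. One uses a coarse value estimate to shrink the range of the payoff. The other uses the smaller range to discard most of the dates. Alternating them leaves a problem of constant size.

\section{Terminology and Problem Definition}
A Markov decision process (MDP) has a measurable state space, such as $[0,1]^d$, a set of $A$ actions, a horizon $H$ and an initial distribution. An action produces a random reward and a random next state. The \emph{return} is the total reward of an episode, and we normalize it to lie in $[0,1]$. If instead each reward lies in $[0,1]$, as in \cite{gampa}, replace $\varepsilon$ by $\varepsilon/H$ below. Policies are closed-loop, so they may use the entire observed history.

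\begin{assumption}\label{ass:sim}
A simulator draws independent samples of the initial state. It also draws independent samples of the reward and next state, for any action at any state already seen in the episode or in a simulation.
\end{assumption}

\begin{assumption}\label{ass:weight}
Each unfinished history $x$ has a known nonempty set of allowed actions. These have known weights $c(x,a)\geq1$ with
\begin{equation}\label{eq:weight}
\sum_{a}c(x,a)\leq c(x).
\end{equation}
Here $c(x)$ is the weight of the last action in $x$, and $c(x)=C$ before any action has been taken.
\end{assumption}

If the agent is confined to a family of $C$ action sequences, let $c(x,a)$ count the members that begin with the actions of $x$ followed by $a$. An unrestricted MDP has $C=A^H$. Other weights are used in Section \ref{sec:additional}.

An \emph{operation} is a simulator call, an arithmetic step on real numbers, or a listing of the allowed actions in order of weight. A list has at most $C$ entries, so charging for its length would only change our exponents.

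We view the problem as a tree with three kinds of \emph{nodes}, each with a weight $c$ and a value $V\in[0,1]$.
\begin{itemize}
\item A \emph{leaf} is a finished history. Its value is its return.
\item A \emph{decision node} is an unfinished history $x$. Its children are the allowed pairs $(x,a)$, and its value is the largest of their values.
\item A \emph{chance node} is a pair $(x,a)$. Its value is the expected value of the next history. The root is also a chance node, of weight $C$, which draws the initial state.
\end{itemize}
The value $V^*$ of the root is the best expected return among policies that use allowed actions.

By a \emph{chain} we mean a Markov chain $y_0,y_1,\ldots$ with a fixed initial state and a set of terminal states at which it ends. It has \emph{length at most $n$} if it ends within $n$ transitions from every state. All our chains have finite length. A bounded function $F$ is a \emph{supermartingale} if $F(y)\geq\E_yF(y_1)$ at every nonterminal $y$, and a \emph{martingale} if equality holds. We write
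\[
\val(F)=\max_\tau\E F(y_\tau),
\]
where $\tau$ ranges over stopping times no later than the terminal time. By backward induction the maximum is attained. It does not increase if we allow a larger filtration in which the chain is still Markov with the same transitions.

\section{Algorithm}
The procedure $\Est(x_0,\rho)$, defined for $0<\rho<1/2$, estimates $V(x_0)$ to accuracy $\rho$. It has three parts.
\begin{enumerate}
\item Write $V(x_0)$ as the value of a stopping problem.
\item Repeatedly replace this problem by one with almost the same value. Each \emph{stage} has two steps.
\begin{itemize}
\item $\Shrink$ reduces the range of the payoff.
\item $\Thin$ reduces the number of dates.
\end{itemize}
\item When the number of dates and the ratio of range to accuracy are bounded by constants, apply sparse sampling.
\end{enumerate}
No chain is ever tabulated. Each one is a sampling procedure that calls the previous one, and every call uses fresh randomness. In Algorithm \ref{algo:est}, $q_*$ is a large absolute constant.

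\begin{algorithm}[h]
\caption{$\Est(x_0,\rho)$}\label{algo:est}
\begin{algorithmic}[1]
\State $q\gets q_*c(x_0)/\rho$, and $\Sigma\gets$ the trunk of $x_0$, with $\Offset\equiv0$
\While{$q>q_*^2$}
\State $\Sigma\gets\Thin\big(\Shrink(\Sigma,q),\,q^{9/10}\big)$, with $\delta=\exp(-q^{12})$ in both steps
\State $q\gets q^{9/10}$
\EndWhile
\State \Return $\Offset(y_0)+\Tree(y_0)$ for $\Sigma$, with $\delta=\exp(-q^{12})$ in $\Tree$
\end{algorithmic}
\end{algorithm}

\subsection{The trunk and its skeletons}
Start at $x_0$. At a chance node, sample the next history. At a decision node, move to the child of weight greater than $c(x_0)/2$. By \eqref{eq:weight} there is at most one such child. The walk ends at a leaf, or at a decision node with no such child.

The children of weight at most $c(x_0)/2$ are called \emph{side children}. For a side child $z$ put $p_z=c(z)/c(x_0)\leq1/2$. Let $p(x)$ be the sum of $p_z$ over the side children of $x$. Let $Z(x)$ be the return if $x$ is a leaf, and otherwise the largest value of a side child of $x$, or $0$ if there is none.

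The \emph{trunk} is this walk observed only at $x_0$, at nodes with side children, and at its end. By \eqref{eq:weight}, the numbers $p(x)$ sum to at most $1$ along a run. Every side child has weight at least $1$, so the trunk has length at most $c(x_0)+1$. One transition costs $O(H)$ operations. We have $V=Z$ at terminal states and $V(y)=\max\{Z(y),\E_yV(y_1)\}$ elsewhere. Hence $V$ is a supermartingale on the trunk and $\val(Z)=V(x_0)$.

In each later chain, a state $y$ consists of a trunk node and some counters. We write $V(y)$, $Z(y)$ and $p(y)$ for the quantities at that node. The node of the initial state is always $x_0$.

\begin{definition}\label{def:skel}
A \emph{skeleton of order $q$ and error $e$} is such a chain, together with a function $M$, a procedure $\Step$ that samples its transitions, and a randomized procedure $\Offset$. With $R=q\rho$, it must satisfy the following.
\begin{itemize}
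\item[(S1)] The numbers $p(y)$ sum to at most $1$ over the nonterminal states of a run.
\item[(S2)] $V$ is a supermartingale, $M$ is a martingale, and $|V-M|\leq R$.
\item[(S3)] $\Offset(y)$ always lies within $e$ of $M(y)$.
\item[(S4)] The payoff $Y=\max\{Z,M-2R\}$ has $\val(Y)\geq V(x_0)-e$.
\end{itemize}
\end{definition}

The trunk with $M=0$ is a skeleton of order $q_*c(x_0)/\rho$ and error $0$. In every skeleton $Y\leq V$, so $\val(Y)\leq V(x_0)$. We use the centered functions
\[
U=V-M\in[-R,R],\qquad W=Y-M\in[-2R,R].
\]
Then $U$ is a supermartingale, and
\begin{equation}\label{eq:center}
\val(Y)=M(y_0)+\val(W).
\end{equation}

\subsection{Basic estimates}
There are three \emph{basic estimates}. Each has a tolerance $u$ and uses the failure parameter $\delta$ assigned in Algorithm \ref{algo:est}.
\begin{itemize}
\item $\widehat V(x,u)$ is $1/2$ if $u\geq1/2$. Otherwise it is the median of $\lceil8\ln(1/\delta)\rceil$ runs of $\Est(x,u)$.
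\item $\widehat Z(x,u)$ is the known number $Z(x)$ if $x$ has no side children. Otherwise it is the maximum of $\widehat V(z,u)$ over the side children $z$, where $z$ uses failure parameter $\delta p_z$.
\item For a random variable $X\in[-R,R]$ that can be sampled, $\Mean(X,u)$ is the average of $\lceil2(R/u)^2\ln(2/\delta)\rceil$ independent copies.
\end{itemize}
Their targets are $V(x)$, $Z(x)$ and $\E X$. For a skeleton of order $q$ we also define
\begin{align}
\widehat U(y)&=\clip_{[-R,R]}\big(\widehat V(y,\,q^{2/5}\rho)-\Offset(y)\big),\label{eq:uhat}\\
\widehat W(y)&=\clip_{[-2R,R]}\big(\widehat Z(y,\,\rho/(10q^2))-\Offset(y)\big),\label{eq:what}
\end{align}
where $\clip_I$ is the projection onto the interval $I$. All recursive calls arise from these two formulas. Those in \eqref{eq:uhat} ask for less accuracy than $\rho$. Those in \eqref{eq:what} ask for more, but at nodes of smaller weight.

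\subsection{Marks}
Both reductions select a few dates of a run. Suppose that some nonterminal states are designated as \emph{labelled}. At such a state a randomized procedure returns one of at most $L$ labels, which will be a rounded value or payoff. A date is marked when simulation suggests that its label may never appear again.

\begin{algorithm}[h]
\caption{$\Mark(y)$, with integer parameter $N$}\label{algo:mark}
\begin{algorithmic}[1]
\State \textbf{if} $y$ is not labelled, \Return true
\State Draw a label $\ell$ at $y$
\State Run the chain $N$ times from $y$ to its end, drawing a label at every later labelled state
\State \Return true if at least one of these runs has no later label $\ell$, and false otherwise
\end{algorithmic}
\end{algorithm}

For example, suppose that an offer of fixed value expires with probability $10^{-6}$ at each date. With $N=100$, about one date in $10^4$ is marked while the offer is open. This leaves about a hundred dates out of a million, and the offer is still available at some marked date with probability about $0.99$.

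The procedure $\Next(y)$ repeats $y\gets\Step(y)$ until $\Mark(y)$ is true, and returns that state. It makes at least one transition. Terminal states are always marked.

\subsection{Shrinking the range}
The input of $\Shrink(\Sigma,q)$ has order $q$ and error $e=\rho/q^2$. Put
\begin{equation}\label{eq:param}
g=q^{1/10},\qquad w=R/g^2,\qquad u=R/g^6=q^{2/5}\rho,\qquad k=\lceil3\log_2q\rceil,\qquad b=80kw.
\end{equation}
Label every nonterminal state by $\lfloor\widehat U(y)/w\rfloor$, and take $N=\lceil g^2\rceil$. The \emph{charge} $\xi$ at a nonterminal state $y$ is $0$ if $\Mark(y)$ is false, and otherwise
\begin{equation}\label{eq:charge}
\xi=\widehat U(y)-\Mean\big(\widehat U(\Next(y)),u\big)+5u.
\end{equation}
It estimates the value lost by waiting for the next mark. The new chain is cut off when the total charge exceeds $b$.

Formally, its states are pairs $(y,\zeta)$, where $\zeta$ is the total charge so far or the symbol $\dagger$. It starts at $(y_0,0)$, and $(y,\zeta)$ is terminal if $y$ is terminal or $\zeta=\dagger$. To make a transition, draw a charge $\xi$ at $y$ and set
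\[
\Step'(y,\zeta)=\begin{cases}(y,\dagger)&\text{if }\zeta+\xi>b,\\ (\Step(y),\,\zeta+\xi)&\text{otherwise.}\end{cases}
\]
Let $\Last(y,\zeta)$ run the new chain to its end and return the first coordinate of the terminal state. The new offset procedure is
\begin{equation}\label{eq:offset}
\Offset'(y,\zeta)=\Offset(y)+\Mean\big(\widehat U(\Last(y,\zeta)),e\big).
\end{equation}

\subsection{Thinning the dates}
The input of $\Thin(\Sigma,q)$ has order $q$ and error $e=\rho/(10q^2)$. The labelled states are the nonterminal states with $p(y)\leq1/q$. Their label is $\lfloor\widehat W(y)/e\rfloor$, and $N=\lceil30q^3\rceil$. States with $p(y)>1/q$, whose payoffs are expensive to estimate, are thus kept without being examined.

The new chain starts at $(y_0,0)$ and moves from $(y,j)$ to $(\Next(y),j+1)$. It ends when $y$ is terminal or $j=\lceil q^{10}\rceil$. The offset procedure is unchanged.

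\subsection{The final tree}
For the last value of $q$, put $n=\lceil q^{10}\rceil$ and $m=\lceil(120nq)^2\rceil$. At a terminal state, $\Tree(y)$ returns $\widehat W(y)$. At any other state it returns the larger of $\widehat W(y)$ and the average of $m$ independent copies of $\Tree(\Step(y))$.

\section{Results}
We first analyze an \emph{ideal run} of $\Est(x_0,\rho)$. In it, the output of each basic estimate is moved to the nearest point within its tolerance of its target. The target of $\Mean(X,u)$ is the expectation of the ideal version of $X$. This is well defined, since each procedure is built from earlier ones. The recursive calls to $\Est$ themselves are left unchanged. The proof of Theorem \ref{thm:value} will show that the real and ideal runs usually coincide.

With $Y$ the payoff of the last skeleton, the error splits as
\[
\text{output}-V(x_0)=\underbrace{\val(Y)-V(x_0)}_{\Delta_{\rm skel}}+\underbrace{\text{output}-\val(Y)}_{\Delta_{\rm tree}}.
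\]
Every order used by the algorithm is at least $q_*$. We choose $q_*$ so that the finitely many numerical inequalities below that need large $q$ hold for all $q\geq q_*$.

\subsection{Properties of the marks}
Run a chain, and at each time draw its label, its mark and, when relevant, its charge. Let $\mathcal F_t$ contain the states and these draws through time $t$. Let $\mathcal F_t^-$ omit the draws at time $t$. Given $y_t$, the draws at time $t$ are independent of the rest of the run, so the chain is Markov in both filtrations. A \emph{marked stopping time} is an $(\mathcal F_t)$-stopping time that always falls on a marked time.

\begin{lemma}\label{lem:mark}
The following hold from every starting state.
\begin{itemize}
\item[(a)] The expected number of marked labelled times is at most $NL$.
\item[(b)] Let $F$ take values in an interval of length $\Lambda$. Suppose that $|F(y)-F(y')|\leq\eta$ whenever $y$ and $y'$ can receive the same label. For each stopping time $\tau$ of the chain there is a marked stopping time $\tau'\geq\tau$ with
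\[
\E F(y_{\tau'})\geq\E F(y_\tau)-\eta-\frac{\Lambda}{N+1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given the state and label at time $t$, let $h_t$ be the probability that this label never appears later. Time $t$ is then marked with probability $1-(1-h_t)^N\leq Nh_t$. Each label has at most one last appearance, so $\E\sum_th_t\leq L$, where the sum is over labelled times. This proves (a).

Say that a label $\ell$ is \emph{missed} if it appears, but never at a marked time. We claim that
\[
\Prob(\ell\text{ is missed})\leq\frac{\Prob(\ell\text{ appears})}{N+1},
\]
even conditionally on the label at time $0$. We use induction on the remaining length. If time $0$ does not carry $\ell$, both events concern later times only, and the induction hypothesis applies. At a terminal state both events are empty.

Suppose that time $0$ carries $\ell$, and write $h=h_0$. That time is unmarked with probability $(1-h)^N$. Independently of this, by induction, there is no later marked $\ell$ with probability at most $h+(1-h)/(N+1)$. The product is
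\[
\frac{(1-h)^N(1+Nh)}{N+1}\leq\frac1{N+1},
\]
which proves the claim.

For (b), take $\tau'=\tau$ if $y_\tau$ is not labelled. Otherwise let $\tau'$ be the first marked time at or after $\tau$ with the same label as $\tau$, or the terminal time if there is none. By the claim applied from time $\tau$, the second case has probability at most $1/(N+1)$. The loss is at most $\eta$ in the first case and at most $\Lambda$ in the second.
\end{proof}

\subsection{Bounding $\Delta_{\rm skel}$}

\begin{lemma}\label{lem:shrink}
In the ideal run, $\Shrink$ turns a skeleton of order $q$ and error $e=\rho/q^2$ into one of order $q'=q^{9/10}$ and error $\rho/(10(q')^2)$. The length does not increase.
\end{lemma}

\begin{proof}
In the notation of \eqref{eq:param}, the new radius is $R'=q'\rho=gw$ and the new error is $g^2e/10$. The new chain either follows an old transition or ends at a copy of its current state. Hence (S1) and the length bound are preserved, $V$ remains a supermartingale, and $M$ remains a martingale. We couple the two chains by running the old one to its end, drawing charges $\xi_t$ at all its nonterminal times.

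\emph{Step 1: the loss between marks.}
We have $|\widehat U-U|\leq u+e\leq2u$. So $U$ differs by at most $w+4u\leq2w$ between states with a common label. Let $\sigma\geq0$ be the first marked time. Apply Lemma \ref{lem:mark}(b) with $F=U$ and $\tau=0$. Since $2R/(N+1)\leq2w$, $\sigma\leq\tau'$ and $U$ is a supermartingale, we get
\begin{equation}\label{eq:first}
0\leq U(y)-\E_yU(y_\sigma)\leq4w\qquad\text{for every }y.
\end{equation}
For nonterminal $y$ put $D(y)=U(y)-\E U(\Next(y))\geq0$. The two uses of $\widehat U$ and the average in \eqref{eq:charge} have total error at most $5u$. Thus, at a marked nonterminal time,
\begin{equation}\label{eq:xi}
D(y_t)\leq\xi_t\leq D(y_t)+10u.
\end{equation}
Let $\lambda$ be a marked stopping time. Write $U(y_\sigma)-U(y_\lambda)$ as a sum of differences between consecutive marks. The event that $t$ is marked and $t<\lambda$ belongs to $\mathcal F_t$, and the difference starting at $t$ has conditional mean $D(y_t)$. Together with \eqref{eq:first}, this gives
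\begin{equation}\label{eq:tele}
0\leq U(y)-\E_yU(y_\lambda)-\E_y\sum_{t<\lambda,\ t\text{ marked}}D(y_t)\leq4w.
\end{equation}

\emph{Step 2: the new martingale.}
Define
\[
M'(y,\zeta)=M(y)+\E\,\widehat U(\Last(y,\zeta)).
\]
Both terms are martingales of the new chain. The procedure \eqref{eq:offset} returns $M'$ to within $2e\leq g^2e/10$, which is (S3).

Start from $(y,\zeta)$ with $\zeta\in[0,b]$. Let $\kappa$ be the first time $t$ at which $y_t$ is terminal or $\zeta+\xi_0+\dots+\xi_t>b$. Then $\Last(y,\zeta)=y_\kappa$. Unmarked times have zero charge, so $\kappa$ is a marked stopping time. The charges before $\kappa$ sum to at most $b$. By \eqref{eq:xi} and \eqref{eq:tele},
\[
0\leq U(y)-\E U(y_\kappa)\leq b+4w.
\]
Since $V-M'=U(y)-\E\widehat U(y_\kappa)$, for large $q$ we obtain
\[
|V-M'|\leq b+4w+2u\leq(80k+6)w\leq gw=R'.
\]
At a state $(y,\dagger)$ we have $|V-M'|\leq2u$ directly. This proves (S2).

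\emph{Step 3: the cut rarely comes too early.}
Now start from $(y_0,0)$, and let $\tau$ be an optimal stopping time for $Y$ in the old chain. We show that
\begin{equation}\label{eq:early}
\Prob(\kappa<\tau)\leq e/w+2^{-k}.
\end{equation}
Consider the nondecreasing process
\[
\Gamma_t=\sum_{s<t}\big(U(y_s)-\E[U(y_{s+1})\mid y_s]\big).
\]
Let $\nu$ be the first time $t$ at which $y_t$ is terminal or $\Gamma_{t+1}>w$. This is a stopping time of the old chain, and $\Gamma_\nu\leq w$. Using (S2), $Y\leq V$ and (S4) for the old skeleton,
\[
\E\Gamma_\tau=V(x_0)-\E V(y_\tau)\leq V(x_0)-\val(Y)\leq e.
\]
If $\nu<\tau$ then $\Gamma_\tau>w$. Hence $\Prob(\nu<\tau)\leq e/w$.

It remains to bound $\Prob(\kappa<\nu)$. Condition on $\mathcal F_t^-$ with $t\leq\nu$, and let $\lambda$ be the first marked time at or after $\nu$. The intervals $[t,\lambda)$ and $[t,\nu)$ contain the same marked times. Apply \eqref{eq:tele} from time $t$, and then \eqref{eq:first} from time $\nu$:
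\begin{align*}
\E\Big[\sum_{t\leq s<\nu,\ s\text{ marked}}D(y_s)\,\Big|\,\mathcal F_t^-\Big]
&\leq U(y_t)-\E[U(y_\lambda)\mid\mathcal F_t^-]\\
&\leq\E[\Gamma_\nu-\Gamma_t\mid\mathcal F_t^-]+4w\leq5w.
\end{align*}
There are $L\leq2g^2+2$ labels, so $NL\leq3g^4$. By Lemma \ref{lem:mark}(a), \eqref{eq:xi} and $ug^4=w$,
\begin{equation}\label{eq:rest}
\E\Big[\sum_{t\leq s<\nu}\xi_s\,\Big|\,\mathcal F_t^-\Big]\leq5w+30ug^4=35w.
\end{equation}
Individual charges before $\nu$ are also small. For $t<\nu$, applying \eqref{eq:first} at $y_{t+1}$ gives $D(y_t)\leq\Gamma_{t+1}-\Gamma_t+4w\leq5w$. So $\xi_t\leq5w+10u\leq10w$.

We now iterate Markov's inequality, as in Khas'minskii's lemma \cite{khasminskii}. Let $\Xi=\sum_{t<\nu}\xi_t$. By \eqref{eq:rest}, $\Prob(\Xi>80w)\leq1/2$. When the partial sums of $\Xi$ first exceed $80jw$, they are at most $80jw+10w$. To exceed $80(j+1)w$, the later charges must then sum to more than $70w$. By \eqref{eq:rest} this has conditional probability at most $1/2$. Therefore $\Prob(\Xi>b)\leq2^{-k}$. Since $\kappa<\nu$ implies $\Xi>b$, we have proved \eqref{eq:early}.

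\emph{Step 4: the new value.}
The new payoff is $Y'=\max\{Z,M'-2R'\}$. Since $3R'\leq R$,
\[
M'-2R'\geq V-3R'\geq V-R\geq M-2R.
\]
So $Y'\geq Y$ and $Y'\geq V-3R'$. In the new chain, stop at time $\tau$ if $\tau\leq\kappa$, and at $(y_\kappa,\dagger)$ otherwise. By optional stopping,
\[
\E[V(y_\kappa);\,\kappa<\tau]\geq\E[V(y_\tau);\,\kappa<\tau]\geq\E[Y(y_\tau);\,\kappa<\tau].
\]
It follows that
\begin{align*}
\val(Y')&\geq\E[Y(y_\tau);\,\tau\leq\kappa]+\E[V(y_\kappa)-3R';\,\kappa<\tau]\\
&\geq\val(Y)-3R'\,\Prob(\kappa<\tau)\\
&\geq V(x_0)-e-3ge-3e.
\end{align*}
The last line uses \eqref{eq:early}, $R'/w=g$ and $R'2^{-k}\leq R/q^3=e$. For large $q$ we have $3g+4\leq g^2/10$, which gives (S4).
\end{proof}

\begin{lemma}\label{lem:thin}
In the ideal run, $\Thin$ turns a skeleton of order $q$ and error $e=\rho/(10q^2)$ into one of order $q$, error $\rho/q^2$ and length at most $n=\lceil q^{10}\rceil$.
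\end{lemma}

\begin{proof}
Keep the same function $M$. The length bound, (S1) and (S3) are immediate, and (S2) follows from optional stopping.

Since $Z-M\leq V-M\leq R$, we have $W=\clip_{[-2R,R]}(Z-M)$, and so $|\widehat W-W|\leq2e$. Thus $W$ differs by at most $5e$ between states with a common label. Its range has length $3R=30q^3e\leq Ne$. Apply Lemma \ref{lem:mark}(b) to an optimal stopping time for $W$. We get a marked stopping time $\tau'$ with $\E W(y_{\tau'})\geq\val(W)-6e$.

By (S1), a run contains at most $q+1$ states that are not labelled. There are $L\leq30q^3+2$ labels. By Lemma \ref{lem:mark}(a), the expected number of marks is at most $NL+q+1\leq1000q^6$. Replace $\tau'$ by the $n$th mark after time $0$ if that comes earlier. By Markov's inequality, this loses at most $3R\cdot1000q^{-4}\leq e$ in expectation, for large $q$.

The result is a stopping time for the new chain, in the filtration obtained by observing $(\mathcal F_t)$ at time $0$ and at the later marks. The new chain is Markov in that filtration. So $\val(W)$ drops by at most $7e$, and by \eqref{eq:center} so does $\val(Y)$. The total error is at most $8e\leq\rho/q^2$.
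\end{proof}

The trunk has length at most $c(x_0)+1$, which is at most the tenth power of its order. By Lemmas \ref{lem:shrink} and \ref{lem:thin}, whenever the loop condition is tested, $\Sigma$ has order $q$, error $\rho/q^2$ and length at most $\lceil q^{10}\rceil$. In particular, for the last value of $q$,
\begin{equation}\label{eq:skel}
|\Delta_{\rm skel}|\leq\rho/q^2.
\end{equation}

\subsection{Bounding $\Delta_{\rm tree}$}

\begin{lemma}\label{lem:tree}
With probability at least $19/20$, the ideal run returns a number within $\rho$ of $V(x_0)$.
\end{lemma}

\begin{proof}
Let $\Tree^\circ$ use the same sampled states as $\Tree$, with $W$ in place of $\widehat W$. Maxima and averages do not increase uniform errors, so $|\Tree-\Tree^\circ|\leq2\rho/q^2$.

Let $G(y)\in[-2R,R]$ be the optimal stopping value of $W$ from $y$. An average of $m$ independent copies of $G(y_1)$ has standard deviation at most $3R/\sqrt m$. So at a nonterminal state
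\[
\E|\Tree^\circ(y)-G(y)|\leq\E_y|\Tree^\circ(y_1)-G(y_1)|+3R/\sqrt m,
\]
and at a terminal state the left side is zero. The expected error at $y_0$ is therefore at most $3nR/\sqrt m\leq\rho/40$. With probability at least $19/20$ that error is at most $\rho/2$. In this case \eqref{eq:center} and (S3) give $|\Delta_{\rm tree}|\leq\rho/2+3\rho/q^2$. Adding \eqref{eq:skel} proves the lemma.
\end{proof}

\subsection{The running time}

\begin{theorem}\label{thm:value}
There are absolute constants $\alpha,\beta$ such that the following holds under Assumptions \ref{ass:sim} and \ref{ass:weight}. For every node $x_0$ and every $0<\rho<1/2$, the procedure $\Est(x_0,\rho)$ uses at most
\[
H\big(c(x_0)^\alpha/\rho\big)^\beta
\]
operations, and its output is within $\rho$ of $V(x_0)$ with probability at least $3/4$. Consequently, for $0<\varepsilon,\delta<1/2$, the value $V^*$ can be estimated to accuracy $\varepsilon$ with probability $1-\delta$ using $H(C/\varepsilon)^{O(1)}\log(1/\delta)$ operations.
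\end{theorem}

\begin{proof}
Choose $\alpha\geq5$ with $2^{\alpha-1}\geq10q_*^6$. Call $\Phi=c(x_0)^\alpha/\rho$ the \emph{size} of the call. Every call has size greater than $2$. We use induction on $\lfloor\log_2\Phi\rfloor$.

Let $q_0>q_1>\dots>q_J$ be the successive values of $q$. Then $q_{i+1}=q_i^{9/10}\leq q_i/2$, $q_0\leq q_*\Phi$ and $q_*\leq q_J\leq q_*^2$. For $i<J$, stage $i$ is the one whose input has order $q_i$. We count the final tree as stage $J$.

\emph{Sizes of the recursive calls.}
Trunk nodes have weight at most $c(x_0)$. So a call made through \eqref{eq:uhat} in stage $i$ has size at most $q_i^{-2/5}\Phi$. A call made through \eqref{eq:what}, at order $q$ and for a side child $z$, has size
\[
10q^2p_z^\alpha\Phi\leq p_z\Phi/q.
\]
In $\Thin$ this inequality holds because $p_z\leq1/q$ and $\alpha\geq5$. In the final tree it holds because $p_z\leq1/2$ and $q\leq q_*^2$. Stage $i$ uses \eqref{eq:what} at an order $q\geq q_i^{9/10}$, so these calls have size at most $p_zq_i^{-2/5}\Phi$. All recursive calls thus have size at most $\Phi/2$, and the induction hypothesis applies to them. When $\Phi<4$ there can be no recursive calls, which starts the induction.

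\emph{Number of basic estimates.}
A \emph{query} to a skeleton is a call to its $\Step$ or $\Offset$ procedure. The final tree has at most $2m^n$ nodes, and $n\ln m=O(q_J^{10}\ln q_J)$. So its queries, basic estimates and other operations number at most
\[
K=\exp(q_J^{11})\leq\exp(q_*^{22}),
\]
which is bounded by an absolute constant.

A query to the output of stage $i<J$ passes through at most seven nested loops before it reaches the input of that stage. The deepest sequence consists of $\Next$ and $\Mark$ from $\Thin$, followed by $\Mean$, $\Last$, $\Mean$, $\Next$ and $\Mark$ from $\Shrink$. The chains have length $O(q_i^{10})$, a call to $\Mark$ visits $O(q_i^{13})$ states, and an average has $O(q_i^{18})$ terms. So each loop has at most $q_i^{19}$ rounds. One query therefore causes at most $q_i^{140}$ queries to the input, basic estimates and other operations in stage $i$. Over the whole run, stage $i$ makes at most
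\begin{equation}\label{eq:count}
K\prod_{j=i}^{J-1}q_j^{140}\leq Kq_i^{1400}
\end{equation}
of these, because $\sum_{j\geq0}(9/10)^j=10$. The count holds surely, in both the real and the ideal run. It depends on $q_i$ but not on the larger orders $q_0,\dots,q_{i-1}$, and this is what makes the recursion polynomial.

\emph{Correctness.}
Use the same randomness in the two runs. They coincide unless the ideal run moves the output of some basic estimate. Consider a basic estimate of stage $i$ in the ideal run, conditionally on everything before it starts. Its output has to be moved with probability at most $\exp(-q_i^{12})$. For $\Mean$ this is Hoeffding's inequality. For $\widehat V$ it follows from the induction hypothesis and Hoeffding's inequality for the number of inaccurate runs. For $\widehat Z$ we add a union bound, using $\sum_zp_z\leq1$.

By \eqref{eq:count} and $K\leq\exp(q_i^{11})$, the two runs differ with probability at most
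\[
\sum_{i=0}^Jq_i^{1400}\exp(q_i^{11}-q_i^{12})\leq\sum_{i=0}^J\frac1{q_i}\leq\frac2{q_*}\leq\frac15.
\]
With Lemma \ref{lem:tree}, the failure probability is at most $1/5+1/20=1/4$.

\emph{Cost.}
Let $\beta\geq2$. In stage $i$, the estimate $\widehat V$ in \eqref{eq:uhat} makes $O(q_i^{12})$ recursive calls. The estimate $\widehat Z$ makes $O(q_i^{12}/p_z)$ calls for each side child $z$, and $\sum_zp_z^{\beta-1}\leq1$. By the size bounds and the induction hypothesis, the recursive work in either estimate is $O(q_i^{12-2\beta/5})H\Phi^\beta$. A query to the trunk costs $O(H)$. By \eqref{eq:count}, the total cost is at most
\[
BKH(q_*\Phi)^{1400}+BKH\Phi^\beta\sum_{i=0}^Jq_i^{1412-2\beta/5}
\]
for an absolute constant $B$. None of $B$, $K$ and $q_*$ depends on $\beta$. Since $\Phi>2$ and $q_i\geq2^{J-i}q_*$, a large enough absolute constant $\beta$ makes each of the two terms at most $H\Phi^\beta/2$. This completes the induction. The last statement follows by taking the median of $\lceil8\ln(1/\delta)\rceil$ runs at the root.
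\end{proof}

\section{Additional Results: Policies and Optimal Stopping}\label{sec:additional}
We now turn value estimates into decisions. Throughout this section $0<\varepsilon<1/2$, and expected returns include the randomness of the algorithm.

\begin{theorem}\label{thm:policy}
Under Assumptions \ref{ass:sim} and \ref{ass:weight}, a policy with expected return at least $V^*-\varepsilon$ can be executed with $H(C/\varepsilon)^{O(1)}$ operations per episode.
\end{theorem}

\begin{proof}
If only one action is allowed, take it. Otherwise use Theorem \ref{thm:value} and a median to estimate each $V(x,a)$ to accuracy $\varepsilon/(4C)$, with failure probability $\varepsilon/(2C^2)$. Take the action with the largest estimate. There are at most $C$ allowed actions, so the conditional expectation of $V(x)-V(x,a)$ is at most $\varepsilon/C$.

By \eqref{eq:weight}, each such choice lowers the weight by at least $1$. An episode therefore contains at most $C$ of them. By telescoping, $V^*$ minus the expected return equals the expected sum of $V(x)-V(x,a)$ over the episode. This is at most $\varepsilon$. The policy computes at most $C^2$ estimates, which gives the cost.
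\end{proof}

The first corollary places no restriction on the actions. It compares with every policy whose actions a given guide is not too unlikely to propose.

\begin{corollary}\label{cor:guide}
Let $\pi_0$ be a randomized policy with known action probabilities, and let $C\geq1$. Under Assumption \ref{ass:sim}, with $H(C/\varepsilon)^{O(1)}$ operations per episode, one can obtain expected return at least
\[
\sup_\pi\Big\{V^\pi-\Prob^\pi\Big(\prod_{h=1}^H\pi_0(a_h\mid x_h)<1/C\Big)\Big\}-\varepsilon.
\]
Here $\pi$ ranges over all policies, $V^\pi$ is its expected return, and $x_h$ is the history at step $h$.
\end{corollary}

\begin{proof}
Allow $a$ at $x$, with weight $c(x)\pi_0(a\mid x)$, whenever this number is at least $1$. If no action qualifies, allow one arbitrary action with weight $1$. Then \eqref{eq:weight} holds. Follow $\pi$ until it proposes an action that is not allowed, and use any allowed actions afterwards. This changes only episodes in which the displayed product is below $1/C$. Returns lie in $[0,1]$, so $V^*$ is at least the supremum. Now apply Theorem \ref{thm:policy}.
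\end{proof}

\begin{corollary}\label{cor:dev}
Fix a deterministic baseline policy, and let $r\geq1$ and $A\geq2$. Under Assumption \ref{ass:sim}, one can come within $\varepsilon$ of the best policy that departs from the baseline at most $r$ times per episode, using $(AH)^{O(r)}\varepsilon^{-O(1)}$ operations.
\end{corollary}

\begin{proof}
Give weight $(1+At)^j$ to a history with $t$ steps and $j$ departures left. If $j=0$, only the baseline action is allowed. If $j\geq1$, put $v=1+A(t-1)$. The allowed actions have total weight $v^j+(A-1)v^{j-1}\leq(v+A)^j$. So Theorem \ref{thm:policy} applies with $C=(1+AH)^r$.
\end{proof}

Corollary \ref{cor:dev} covers multiple stopping with $r$ exercise rights, where the baseline waits. It also covers control with at most $r$ switches, where the baseline repeats the previous action. The exponent of $1/\varepsilon$ does not depend on $r$. For ordinary stopping, the dependence on the horizon can be made quadratic.

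\begin{theorem}\label{thm:stop}
Let $s_0,\dots,s_H$ be a Markov process on an arbitrary state space, with $s_0$ given and a simulator as in Assumption \ref{ass:sim}. Let $Z_h(s_h)\in[0,1]$ be an observed payoff, and put $\mathrm{OPT}=\max_\tau\E Z_\tau(s_\tau)$. For $0<\delta<1/2$, one can estimate $\mathrm{OPT}$ to accuracy $\varepsilon$ with probability $1-\delta$ using $H^2\varepsilon^{-O(1)}\log(1/\delta)$ operations. A stopping rule with expected payoff at least $\mathrm{OPT}-\varepsilon$ can be executed with $H^2\varepsilon^{-O(1)}$ operations.
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon/6$. Label each date $h<H$ by $\lfloor Z_h(s_h)/\eta\rfloor$, so that $L\leq1/\eta+1$, and take $N=\lceil1/\eta\rceil$. Observe the process only at time $0$ and at the first $n=\lceil(NL+1)/\eta\rceil=O(\varepsilon^{-3})$ later marks.

By Lemma \ref{lem:mark}(b), restricting to marked dates loses at most $2\eta$. By Lemma \ref{lem:mark}(a) and Markov's inequality, the limit of $n$ marks loses at most another $\eta$. Every rule for the observed chain is a randomized rule for the original process. The value of the observed chain therefore lies in $[\mathrm{OPT}-\varepsilon/2,\mathrm{OPT}]$.

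Stopping this chain is an MDP with horizon at most $n+1$. Give stopping the weight $1$, and give continuing a weight equal to the number of later dates among $0,\dots,n$. Then Assumption \ref{ass:weight} holds with $C=n+1$. One transition can be simulated with $O(H^2N)$ operations. Drawing the marks along the real trajectory also costs $O(H^2N)$ in total. Apply Theorems \ref{thm:value} and \ref{thm:policy} with accuracy $\varepsilon/2$.
\end{proof}

\begin{remark}
The state may contain the whole past, so Theorem \ref{thm:stop} covers path-dependent payoffs and non-Markovian processes that can be simulated from a given history. In all our upper bounds, the dimension enters only through the price of sampling a transition or reading a payoff or weight.
\end{remark}

\section{Lower Bounds}
Polynomial dependence on $C$ and $1/\varepsilon$ cannot be avoided, whatever the shape of the action family. The proof is the usual argument for bandits \cite{auer}.

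\begin{theorem}\label{thm:lower}
Fix any family of $C\geq2$ action sequences of length $H$, and let $0<\varepsilon\leq1/16$. Suppose that an algorithm makes at most $T$ simulator calls, and has expected return at least $V^*-\varepsilon$ in every MDP confined to this family. Then $T\geq C/(512\varepsilon^2)$.
\end{theorem}

\begin{proof}
Let the state be the list of actions taken so far, and pay a single Bernoulli reward at the end. Under $\Prob_0$ its mean is always $1/2$. Under $\Prob_z$ its mean is $1/2+4\varepsilon$ for the sequence $z$, and $1/2$ for the others. Let $\hat z$ be the sequence played. The guarantee forces $\Prob_z(\hat z=z)\geq3/4$.

Let $T_z$ count the simulated final rewards of $z$. Compare the laws, under $\Prob_0$ and $\Prob_z$, of the run up to the choice of the last action. Their relative entropy is
\[
-\tfrac12\ln(1-64\varepsilon^2)\,\E_0T_z\leq64\varepsilon^2\,\E_0T_z.
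\]
Apply Pinsker's inequality, average over $z$, and use $\sum_zT_z\leq T$. This gives
\[
\frac34\leq\frac1C+\sqrt{\frac{32\varepsilon^2T}{C}},
\]
and the claim follows from $C\geq2$.
\end{proof}

\begin{remark}
By Theorems \ref{thm:policy} and \ref{thm:lower}, the worst-case number of simulator calls is $(C/\varepsilon)^{\Theta(1)}$ for every such family, up to a factor $H$. With a constant baseline, the family in Corollary \ref{cor:dev} has at least $\binom Hr(A-1)^r$ members. So the exponent there must grow linearly with $r$.
\end{remark}

\begin{remark}
The simulator is needed for a bound independent of $d$, even under the continuity assumptions of \cite{gampa}. Take $H=1$, two actions, and an initial state uniform on the corners of $[0,1]^d$. At each corner, let an independently chosen action pay $1$ and the other pay $0$. These rewards extend to $1$-Lipschitz functions on the cube. After at most $2^{d-1}$ ordinary episodes, the next corner is new with probability at least $1/2$. Every learner then loses at least $1/4$ on average.
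\end{remark}

\section{Conclusion}
Given a simulator, finite-horizon planning in an arbitrary state space has cost polynomial in the inverse accuracy and in the weighted number of action sequences. Random transitions and closed-loop decisions thus make planning only polynomially harder than enumerating the sequences. In particular, optimal stopping with bounded payoffs has a fully polynomial randomized approximation scheme with additive error.

The result establishes polynomial complexity, but it does not give a practical method. The exponent $\beta$ has to absorb the cost of sparse sampling on the last skeleton, and it is astronomically large. For this reason we report no experiments. Finding the best exponent for optimal stopping is the most immediate open problem. We also do not know whether Corollary \ref{cor:guide} extends to randomized policies with bounded likelihood ratio to the guide, or whether Theorem \ref{thm:stop} extends to two-player stopping games.

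\end{document}
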